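\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\EC}{\textsc{EqualCost}}
\newcommand{\Lrm}{\textsc{Lrm}}
\newcommand{\RE}{\textsc{RandEnds}}
\newcommand{\CE}{\textsc{CapEnds}}
\newcommand{\Two}{\textsc{CapOrLrm}}
\newcommand{\Lend}{\textsc{Lend}}
\newcommand{\Blend}{\textsc{Blend}}

\title{Improved Egalitarian Mechanisms for Locating\\ Two or More Facilities on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized mechanisms that locate $k$ facilities on a line, are strategy proof in expectation, and approximate the maximum distance of an agent from the nearest facility. The best known ratios have been $5/3$ for two facilities, due to Procaccia and Tennenholtz, and $2$ for three or more, due to Fotakis and Tzamos. We show that none of these bounds is optimal. For two facilities we obtain $33/20$. For every $k\geq 2$ we obtain $2-1/(40k^2)$ on the real line and $2-1/(40k^3)$ on an interval, whatever the number of agents. No outcome of these $k$-facility mechanisms is worse than $2+1/(4k^2)$ times the optimum. Under a guarantee of this kind the improvement has to vanish: we prove that strategy proof mechanisms whose outcomes are always within $2+o(1)$ times the optimum have ratio $2-o(1)$ as $k$ grows.
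\end{abstract}

\section{Introduction}

A mechanism that takes advice from a predictor needs a fallback for when the advice is wrong. Fixing the prediction leaves an ordinary strategy proof mechanism, so robustness can never be better than the best approximation ratio available without predictions. For one facility on a line and the maximum distance objective, this ratio is $3/2$ \cite{pt}. It is not known for any larger number of facilities.

The gap is visible in the study of egalitarian mechanisms with predictions by Walsh \cite{walsh}. For two facilities, the best robustness obtained there for maximum distance is the $5/3$ of the \RE\ mechanism of Procaccia and Tennenholtz \cite{pt}, which dates from 2009. For three or more facilities, the best known fallback is the \EC\ mechanism of Fotakis and Tzamos \cite{ft}, which dates from 2013 and has ratio $2$.

We {\bf improve on these bounds for every number of facilities}. The natural plan is to split the agents into clusters and run the optimal single facility mechanism in each. This fails when the split is ambiguous, since an agent can then gain by changing it. However, an ambiguous split means that two facilities serve neighbouring territory. We use the resulting slack to lower the agents' expected distances, and withdraw this discount as the split becomes clearer. For two facilities, the discount comes from {\bf censoring} a parameter of \RE, much as Walsh censors predictions. For more facilities, it comes from {\bf lending a facility} to the other clusters.

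Our improvement for many facilities is small and shrinks with $k$. We prove that it must shrink, unless the mechanism sometimes returns an outcome appreciably worse than twice the optimum.

\section{Related work}

Chan {\it et al.} \cite{survey} survey mechanism design for facility location. For maximum distance on the line, Procaccia and Tennenholtz \cite{pt} bound the best randomized ratio for two facilities between $3/2$ and $5/3$. With three or more facilities, deterministic anonymous mechanisms have unbounded ratio \cite{ftdet}, whereas \EC\ has ratio $2$ \cite{ft}. \EC\ is also group strategy proof and handles concave costs. We claim neither property for our mechanisms. Escoffier {\it et al.} \cite{esc} obtain $3/2$ when there are only $k+1$ agents. To our knowledge, neither $5/3$ nor $2$ has been improved for an unrestricted number of agents.

Recent progress with several facilities has concerned total distance \cite{mapeng,ams}. For maximum distance with one facility, the ratio $2$ is asymptotically optimal on trees \cite{alon} and in high dimensional Euclidean space \cite{hi}. Predictions were brought to facility location mechanisms by Agrawal {\it et al.} \cite{agrawal} and Xu and Lu \cite{xulu}.

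We reuse the left-right-middle lottery from \cite{pt} and the alternation of endpoints from \cite{ft}. Repairing a manipulable rule by mixing it with one that penalizes misreports is an idea found, for example, in Nissim {\it et al.} \cite{nst}.

\section{Formal background}

A profile $x=(x_1,\ldots,x_n)$ gives the locations of the agents. Throughout, $a$ and $b$ are the smallest and largest locations, and $D=b-a$. A mechanism maps each profile to a lottery over {\em outcomes}, which are non-empty sets $F$ of at most $k$ points, where $k\geq2$. We write $d(y,F)$ for the distance from $y$ to a set $F$, and $g_x(y)$ for its expectation at profile $x$. A mechanism is {\em strategy proof} iff $g_x(x_i)\leq g_{x'}(x_i)$ whenever $x'$ differs from $x$ only in the report of agent $i$. Primed quantities always refer to $x'$.

The {\em maximum distance} of $F$ is $\max_i d(x_i,F)$. Let $\ell$ be the least length such that $k$ closed intervals of length $\ell$ cover the agents. The optimal maximum distance is $\ell/2$. A mechanism has {\em approximation ratio} $\rho$ iff its expected maximum distance is at most $\rho\ell/2$ on every profile. On $[0,1]$ we also consider the {\em minimum utility}, which is one minus the maximum distance \cite{walsh}. A mechanism that keeps its facilities in $[a,b]$ can be used on any interval.

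Take a sequence of intervals with disjoint interiors, ordered from left to right. It has two {\em alternating outcomes}. One uses the left endpoints of the odd intervals and the right endpoints of the even intervals, and the other does the reverse. For any two neighbouring intervals, one of these outcomes uses the two facing endpoints and the other uses the two outer endpoints.

\EC\ covers the agents with $k$ such intervals of length $\ell$, with union $U$, and picks each alternating outcome with probability $1/2$. Its maximum distance is at most $\ell$. In both outcomes, the point halfway between consecutive facilities is the middle of the gap between their intervals. Hence every point $y$ has expected distance
\begin{equation}\label{ec}
\ell/2+d(y,U).
\end{equation}

The \Lrm\ lottery on a sequence of intervals picks each alternating outcome with probability $1/4$, and the set of midpoints with probability $1/2$. The intervals may now have different lengths.

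\begin{theorem}\label{lrm}
Suppose the intervals $[a_j,b_j]$ have length at most $\ell$, cover the agents, and satisfy $b_j\leq (a_j+b_{j+1})/2\leq a_{j+1}$. Let
\[
f(y)=\min_j\max(|y-a_j|,|y-b_j|).
\]
Under \Lrm, every point $y$ has expected distance at least $f(y)/2$. If $y\in[a_j,b_j]$, equality holds and the minimum is attained at $j$. The expected maximum distance is at most $3\ell/4$.
\end{theorem}
\begin{proof}
In both alternating outcomes, the point halfway between facilities $j$ and $j+1$ lies in $[b_j,a_{j+1}]$. By averaging, this also holds for the midpoints. So a point $y\in[a_j,b_j]$ is always served by facility $j$, at expected distance $\max(y-a_j,b_j-y)/2$. The minimum is attained at $j$ because $b_{j+1}-y$ and $y-a_{j-1}$ are at least $b_j-a_j$.

Suppose $y$ lies in no interval. Every midpoint is at distance at least $f(y)/2$. In one alternating outcome, the intervals next to $y$ use their far endpoints, giving distance at least $f(y)$. The expectation is therefore at least $f(y)/2$.

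Finally, the maximum distance is at most $\ell/2$ for the midpoints and at most $\ell$ otherwise.
\end{proof}

\section{Two facilities}

Let $k=2$. For $y\in[a,b]$ put $z(y)=\min(y-a,b-y)$, so that $\ell=\max_i z(x_i)\leq D/2$.

\RE\ moves both facilities inwards from $a$ and $b$ by $0$, $\ell/2$ or $\ell$. We censor $\ell$ to $s=\min(\ell,D/3)$ and pair the moves differently. The \CE\ lottery returns each of $\{a,b\}$ and $\{a+s/2,b-s/2\}$ with probability $1/3$, and each of $\{a,b-s\}$ and $\{a+s,b\}$ with probability $1/6$. When $D<3\ell$, this penalizes an agent who exaggerates outwards, which leaves room to mix in \Lrm.

Let $w_L$ and $w_R$ be the largest values of $z(x_i)$ in the closed left and right halves of $[a,b]$. Put
\[
h_L=\max(w_L,3\ell-D),\qquad h_R=\max(w_R,3\ell-D).
\]
Both are at most $\ell$. The \Two\ mechanism uses \CE\ with probability $9/10$. Otherwise it uses \Lrm\ on $[a,a+h_L]$ and $[b-h_R,b]$.

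\begin{theorem}\label{two}
\Two\ is strategy proof, keeps both facilities in $[a,b]$, and has approximation ratio $33/20$. On $[0,1]$, its expected minimum utility is at least $49/60$ of the optimum.
\end{theorem}
\begin{proof}
Take $y\in[a,b]$ and write $z=z(y)$. Its distances in the first two outcomes of \CE\ sum to $z+|z-s/2|$. Its distances in the last two sum to $s$ if $z\leq s$, and to $\min(2z-s,D-2s)\geq s$ otherwise. For an agent this second sum is exactly $s$, because $z>s$ then forces $s=D/3$. Using Theorem~\ref{lrm},
\begin{equation}\label{twocost}
20\,g_x(y)\geq 6M+f,\qquad M=\max(s,2z),\quad f=\max(z,h-z),
\end{equation}
with equality for agents. Here $h$ is $h_L$ or $h_R$ according to the half containing $y$.

Suppose an agent at $y$ misreports, giving $x'$. We may assume $n\geq2$. There are two cases.

In the first case, $y\in[a',b']$. Then $[a,b]\subseteq[a',b']$, so $z'\geq z$, $D'\geq D$ and $\ell\leq\max(\ell',z)$. These imply $M'\geq M$. If $f\leq z'$, then $f'\geq f$ and we are done. So assume $f=h-z>z'$, and by symmetry that $y$ is in the left half of $[a,b]$. It is also in the left half of $[a',b']$, since otherwise $z'=b'-y\geq D/2\geq h$. Thus $z'=z+u$, where $u=a-a'\geq0$, and $h>u$.

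There is an agent at a point $c$ with
\[
c-a\geq h\qquad\text{and}\qquad 3(b-c)-D\geq h.
\]
If $h=w_L$, take $c=a+h$. Otherwise $h=3\ell-D$ and $w_R=\ell$, and we take $c=b-\ell$. This is not the misreporting agent, as $h>z$. If $c$ is in the left half of $[a',b']$, then $h'\geq h+u$, so $f'\geq f$ and we are done. If not, then $\ell'\geq b'-c$, and so
\[
3\ell'-D'\geq 3(b-c)-D-u\geq h-u>0.
\]
This gives $h'\geq h-u$, hence $f'\geq f-2u$. It also gives $s'=D'/3\geq s+u/3$, hence $M'\geq M+u/3$. By (\ref{twocost}), the agent does not gain.

In the second case, $y\notin[a',b']$, say $y=a'-t$ with $t>0$. Let $x''$ be $x$ with this agent moved to $a'$. The first case gives
\[
g_{x'}(y)=g_{x'}(a')+t\geq g_{x''}(a')+t.
\]
In both $x''$ and $x$ the agent is leftmost, with expected distance $(6s+h_L)/20$. Moving it from $a'$ to $y$ increases $D$ by $t$ and $\ell$ by at most $t$. The midpoint moves left, so $w_L$ also increases by at most $t$. Therefore $6s+h_L$ increases by at most $8t$, and $g_x(y)\leq g_{x''}(a')+t$. The mechanism is strategy proof.

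The four outcomes of \CE\ have maximum distances at most $\ell$, $\ell-s/2$, $s$ and $s$. The expected maximum distance of \Two\ is thus at most
\[
\frac9{10}\Big(\frac{2\ell}3+\frac s6\Big)+\frac1{10}\cdot\frac{3\ell}4
=\frac{27\ell}{40}+\frac{3s}{20}\leq\frac{33}{20}\cdot\frac{\ell}{2}.
\]
On $[0,1]$ we have $s\leq1/3$ and $\ell\leq1/2$. The expected minimum utility is at least $19/20-27\ell/40$, against an optimum of $1-\ell/2$. Their quotient is smallest at $\ell=1/2$, where it is $49/60$.
\end{proof}

The ratio of \RE\ for minimum utility is $9/7$ \cite{walsh}, and $60/49<9/7$. So \Two\ has the better guarantee for {\bf both egalitarian objectives}.

\section{Many facilities}

With more facilities, clusters cannot all be anchored at $a$ or $b$. We need a way to measure how ambiguous they are. A {\em paired cover} of width $L$ consists of $k-2$ intervals of length $L$ and one {\em double} interval of length $2L$. Let $L$ be the least width of a paired cover of the agents. Then $\ell\leq L\leq D/k$. The next result shows that $L>\ell$ rules out any ambiguity.

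\begin{theorem}\label{clusters}
Suppose $0<\ell<L$. There is exactly one partition of the agents into at most $k$ groups of diameter at most $L$. It has $k$ groups, each of diameter at most $\ell$. Their convex hulls $[a_j,b_j]$ are disjoint and, in left to right order, satisfy $\min_j(b_{j+1}-a_j)=2L$.
\end{theorem}
\begin{proof}
Take a partition into at most $k$ groups of diameter at most $\ell$. If it had fewer than $k$ groups, or two groups whose union had diameter below $2L$, there would be a paired cover of width below $L$. So there are $k$ groups $C_1,\ldots,C_k$, their hulls are disjoint, and $b_{j+1}-a_j\geq2L$. In particular, $a_{j+1}-a_j$ and $b_{j+1}-b_j$ are at least $2L-\ell>L$.

Now take any partition into at most $k$ groups of diameter at most $L$. Agents at $a_1,\ldots,a_k$ lie in distinct groups $G_1,\ldots,G_k$. No agent of $C_j$ lies in $G_i$ for $i<j$, as it is too far from $a_i$. Agents at $b_1,\ldots,b_k$ also lie in distinct groups, so the agent at $b_j$ lies in $G_j$. Then no agent of $C_j$ lies in $G_i$ for $i>j$, as it is too far from $b_i$. Hence $G_j=C_j$.

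Finally, halve the double interval of a paired cover of width $L$. By uniqueness, the $k$ resulting intervals contain the $k$ groups, one each. So two groups lie in the double interval, and $b_{j+1}-a_j\leq2L$ for some $j$.
\end{proof}

We call these groups {\em clusters}. Their hulls satisfy the hypotheses of Theorem~\ref{lrm}, so we can run \Lrm\ on them whenever $0<\ell<L$.

We will use a simple observation. Intervals of total length at most $D$ that cover a subset of $[a,b]$ can be {\em slid apart}, so that they lie in $[a,b]$, have disjoint interiors and still cover the subset. To do so, take them in order of left endpoint, and push each to the right until it clears $a$ and its predecessor. Then sweep back from $b$ in the same way.

We next fix the cover $U$ used by \EC. If $\ell=L$, slide apart a paired cover of width $L$ and halve its double interval. If $\ell<L$, choose $i$ with $b_{i+1}-a_i=2L$, and use $[a_j,a_j+\ell]$ for $j\leq i$ and $[b_j-\ell,b_j]$ for $j>i$. In both cases the intervals have disjoint interiors, $U\subseteq[a,b]$, and {\bf $U$ itself has a paired cover of width $L$}. Consequently, if an agent at $y$ misreports and $t=d(y,U')$, extending the covers of $U'$ to reach $y$ gives
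\begin{equation}\label{lip}
\ell\leq\ell'+t,\qquad L\leq L'+t.
\end{equation}

When $L$ is close to $\ell$ we need a different lottery. In one alternating outcome, the two halves of a double interval put their facilities at the same point. One of these facilities can be lent elsewhere.

\begin{theorem}\label{lend}
Suppose $\ell>0$, and let $\delta$ be $1/(4k^2)$ or $1/(4k)$. There is a lottery, \Lend, under which every point of $U$ has expected distance exactly $(1/2-\delta)L$. Its maximum distance is always at most $L$, and is at most $(1-1/(4k^2))L$ in expectation. If $\delta=1/(4k)$, its facilities lie in $[a,b]$.
\end{theorem}
\begin{proof}
Slide apart a paired cover of $U$ of width $L$, and halve its double interval. Cut the resulting sequence of $k$ intervals at every gap of length at least $L$. We call the hull of each piece a {\em block}. The block containing the double interval is the {\em donor}.

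Consider a block with $j$ intervals and length $\Lambda$. Put $N=2j-1$ for the donor and $N=2j$ for any other block. Then $jL\leq\Lambda\leq(N-1)L$. We define four placements $P,Q,G,H$ for this block.

$P$ and $Q$ are the alternating outcomes of its intervals. For the donor, $P$ is the one in which two facilities coincide at the centre of the double interval, so $|P|\leq j-1$. For any other block, $P$ is the one with a facility at the end of the block that faces the donor. At every point of $U$ in the block, the distances to $P$ and $Q$ sum to $L$.

For $G$ and $H$, choose a step
\[
h=\Big(1-\frac1{2k}\Big)L\ \text{ if }\delta=\frac1{4k^2},
\qquad h=\frac{\Lambda}{N}\ \text{ if }\delta=\frac1{4k}.
\]
In both cases $\Lambda/N\leq h\leq(1-1/(2k))L$. Let $r=\lceil\Lambda/h\rceil\leq N$. Mark points $z_0,\ldots,z_r$ across the block with spacing $h$, starting at the end that faces the donor. For the donor itself, start at the left end. Only $z_r$ can lie outside the block. It overshoots by less than $L$, and not at all if $\delta=1/(4k)$. Put
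\[
G=\{z_{r-1},z_{r-3},\ldots\},\qquad H=\{z_r,z_{r-2},\ldots\}.
\]
At every point of the block, the distances to $G$ and $H$ sum to $h$. We have $|G|\leq j$ and $|H|\leq j+1$, and for the donor $|H|\leq j$.

Give the block the weight $q=\delta L/(L-h)$. For the first choice of step, $q=1/(2k)$. For the second, $L/2\leq h\leq(1-1/(2j))L$, so $1/(2k)\leq q\leq j/(2k)$. The weights thus sum to at most $1/2$, and we can assign the blocks disjoint subintervals of $(1/2,1]$ whose lengths are their weights.

Draw one number $\omega$ uniformly from $[0,1]$. If $\omega\leq1/2$, each block uses $G$ when $\omega\leq q$ and $Q$ otherwise. If $\omega>1/2$, each block uses $H$ when $\omega$ lies in its own subinterval and $P$ otherwise. At most one block needs an extra facility, and when it does the donor uses $P$. So at most $k$ facilities are placed.

Every point of $U$ is served by the placement of its own block. Indeed, that placement has a facility within distance $L$, while other blocks are at least $L$ away. An overshooting point $z_r$ moves towards another block only if that block lies further out from the donor. Such a block is then using $P$, which has a facility at its end nearest to $z_r$.

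The expected distance of a point of $U$ is therefore $(1/2-q)L+qh=(1/2-\delta)L$. When $\omega\leq1/(2k)$, all blocks use $G$ and the maximum distance is at most $(1-1/(2k))L$. This gives the bound in expectation.
\end{proof}

We now combine the three lotteries. Fix one of the two values of $\delta$, and let $\eta=1/(8k^2)$, so that $\eta\leq\delta/2$. If $\ell=0$, the \Blend\ mechanism puts a facility at each reported location. Otherwise it computes
\[
e=\min(L-\ell,\eta\ell),\qquad p=\frac{2e}{5\ell},\qquad
\theta=\frac{\eta\ell-e}{5R},\quad\text{where } R=\delta\ell-\Big(\frac12-\delta\Big)e .
\]
It uses \Lrm\ on the clusters with probability $p$, \Lend\ with probability $\theta$, and \EC\ on $U$ otherwise. Since $3\delta\ell/4\leq R\leq\delta\ell$, we have $\theta\leq2/15$. Also $p\leq1/80$, and $p>0$ only when the clusters are defined.

\begin{theorem}\label{main}
For every $k\geq2$, \Blend\ is strategy proof, and its maximum distance never exceeds $2+1/(4k^2)$ times the optimum. With $\delta=1/(4k^2)$, it has approximation ratio $2-1/(40k^2)$ on the real line. With $\delta=1/(4k)$, it keeps all facilities in $[a,b]$ and has approximation ratio $2-1/(40k^3)$.
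\end{theorem}
\begin{proof}
Suppose $\ell>0$. If $\theta>0$ then $L=\ell+e$, so \Lend\ gives expected distance $\ell/2-R$ on $U$. As distances are 1-Lipschitz, it gives at least $\ell/2-R-d(y,U)$ at any point $y$. Combine this with (\ref{ec}) and Theorem~\ref{lrm}, and note that $1-p-2\theta\geq7/10$. With $\alpha=1/2-\eta/5$, we get
\begin{equation}\label{cost}
g_x(y)\geq\alpha\ell+\frac{e\,f(y)}{5\ell}+\frac7{10}\,d(y,U),
\end{equation}
with equality for agents. The middle term is read as zero if $e=0$. For an agent, $f(y)\leq\ell$ is the distance to the farthest member of its cluster, and so $g_x(y)\leq\ell/2$.

Suppose an agent at $y$ misreports, giving $x'$. If $\ell=0$, it cannot gain. If $\ell'=0$, its distance from the reported locations is at least $\ell$, so again it cannot gain. Otherwise put $t=d(y,U')$, $\Delta=\ell'-\ell$ and $\Delta^+=\max(\Delta,0)$. By (\ref{lip}),
\begin{equation}\label{e}
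\Delta\geq-t,\qquad e'\geq e-t-\Delta^+ .
\end{equation}
Write $f=f(y)$ and $f'=f'(y)$. We claim that
\begin{equation}\label{claim}
\frac{ef}{\ell}-\frac{e'f'}{\ell'}\leq t+(1+\eta)\Delta^+ .
\end{equation}
This is immediate if $e\leq t+\Delta^+$. Otherwise $e>0$, $e'>0$ and $\ell'<\ell+e\leq L$. In that case we first show that $f'\geq f$.

If not, some cluster $C'$ of $x'$ has all its members within distance $f'<f\leq\ell$ of $y$. Take the clusters of $x'$, delete the false report, and add the agent at $y$ to $C'$. This partitions $x$ into at most $k$ groups of diameter at most $\max(\ell,\ell')\leq L$. By Theorem~\ref{clusters}, these are the clusters of $x$. But then $f\leq f'$, a contradiction.

Using $f'\geq f$, then (\ref{e}) and $e'\leq\eta\ell'$, we obtain
\[
\frac{ef}{\ell}-\frac{e'f'}{\ell'}
\leq\frac f\ell\Big(e-e'+\frac{e'\Delta}{\ell'}\Big)
\leq t+(1+\eta)\Delta^+ ,
\]
which proves the claim. Now (\ref{cost}) and (\ref{claim}) give
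\[
g_{x'}(y)-g_x(y)\geq\alpha\Delta+\frac t2-\frac{1+\eta}5\,\Delta^+ .
\]
If $\Delta\geq0$, this is non-negative because $\alpha\geq(1+\eta)/5$. If $\Delta<0$, it is non-negative because $\Delta\geq-t$ and $\alpha\leq1/2$. Hence \Blend\ is strategy proof.

\Lend\ is used only when $L<(1+\eta)\ell$, which gives the bound on every outcome. Its expected maximum distance is then at most $(1-2\eta)(1+\eta)\ell\leq(1-\eta)\ell$. The expected maximum distance of \Blend\ is therefore below $\ell$ by at least
\[
\frac{p\ell}4+\theta\eta\ell\geq\frac e{10}+\frac{\eta(\eta\ell-e)}{5\delta}\geq\frac{\eta^2\ell}{5\delta}.
\]
For the two values of $\delta$, this is $\ell/(80k^2)$ and $\ell/(80k^3)$. Dividing by $\ell/2$ gives the stated ratios.
\end{proof}

\section{Limits on improvement}

\EC\ never returns an outcome worse than twice the optimum, and \Blend\ exceeds this only by a vanishing amount. We now show that no strategy proof mechanism with such a guarantee can keep its ratio bounded away from $2$ as $k$ grows.

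\begin{theorem}\label{lower}
For every $\epsilon\in(0,1]$ there are $\beta>0$ and $k_0$ such that the following holds for all $k\geq k_0$, on the line and on $[0,1]$. Suppose a strategy proof mechanism is defined for every number of agents, and on every profile its maximum distance is almost surely at most $2+\beta$ times the optimum. Then its approximation ratio is at least $2-\epsilon$.
\end{theorem}
\begin{proof}
Our profiles lie in a bounded range, so they can be scaled into $[0,1]$. Permuting the agents at random preserves the hypotheses and the ratio, so we may assume that the mechanism is anonymous. Let $q=\lceil4096/\epsilon^3\rceil$ and $\beta=1/q$. Put $t_j=2j/q$ for $0\leq j\leq q$. The points $t_j$ and $t_j-2$ form a grid on $[-2,2]$.

A {\em state} is a multiset of $N$ grid points, where $N$ depends only on $q$ and is fixed below. A state is {\em narrow} iff its diameter is at most $2$. Let $K$ be the number of narrow states. Take $k-1$ copies of the grid, called cells, with centres $20$ apart. Given a state $\sigma$, put it in a uniformly random cell, fill the other cells with independent uniformly random narrow states, and run the mechanism. The optimum is at most $1$, so the maximum distance $m$ is at most $2+1/q\leq3$. Let $g_\sigma(y)$ be the expected distance of the point $y$ of the chosen cell. We need two facts.

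First, if $\tau$ arises from $\sigma$ by moving agents located at $y$, then
\begin{equation}\label{move}
g_\tau(y)\geq g_\sigma(y).
\end{equation}
This follows by moving them one at a time, as in \cite{lu}.

Second, if $\sigma$ is narrow and has agents at $y-2$ and $y$, then for $k\geq 2Kq+1$,
\begin{equation}\label{pair}
g_\sigma(y-2)+g_\sigma(y)\geq2-1/q.
\end{equation}
To see this, note that the agents of each cell are served by facilities within $5$ of its centre. At most one cell has two such facilities. If $\sigma$ were a uniformly random narrow state, the chosen cell would be independent of the profile, and would have two with probability at most $1/(k-1)$. For a fixed narrow $\sigma$ this probability is thus at most $K/(k-1)\leq1/(2q)$. Otherwise one facility serves both agents, and their distances sum to at least $2$.

We now build one state $\tau$ in which (\ref{pair}) nearly holds for all the pairs $t_j-2,t_j$ at once. Define $N_{q+1}(s)=s$. For $j=q,\ldots,0$, define $N_j(s)=u_q+1$, where
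\[
u_0=1,\qquad u_{i+1}=N_{j+1}(s+u_i).
\]
By induction $N_j(s)\geq s$, so each sequence $(u_i)$ is non-decreasing. Set $N=N_0(0)$.

Proceed in steps $j=0,\ldots,q$. Before step $j$, some agents have been fixed at $t_0,\ldots,t_{j-1}$, numbers $v_0,\ldots,v_{j-1}$ with sum $s$ have been chosen, and the other $N_j(s)$ agents are free. Let $(u_i)$ be the sequence defining $N_j(s)$. Let $\sigma_i$ be the state that puts $u_i$ free agents at $t_j-2$ and the other free agents at $t_j$. It is narrow and has agents at both points. Since $0\leq g_{\sigma_i}(t_j)\leq3$, there is an $i<q$ with
\[
g_{\sigma_{i+1}}(t_j)\leq g_{\sigma_i}(t_j)+3/q.
\]
Choose $v_j=u_i$. Keep $u_{i+1}=N_{j+1}(s+v_j)$ agents free, and fix the other free agents at $t_j$.

After the last step, exactly $v_0+\cdots+v_q$ agents are free. Put $v_j$ of them at $t_j-2$ for each $j$, and call the result $\tau$. It occupies the whole grid. For the states of step $j$, we can reach $\tau$ from $\sigma_{i+1}$ by moving agents located at $t_j-2$. We can also reach it from $\sigma_i$ by moving agents located at $t_j$. So (\ref{move}) and (\ref{pair}) give, for every $j$,
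\begin{equation}\label{all}
g_\tau(t_j-2)+g_\tau(t_j)\geq g_{\sigma_{i+1}}(t_j-2)+g_{\sigma_i}(t_j)\geq2-4/q.
\end{equation}

Consider an outcome $F$ of the experiment with $\tau$, and let $S_j=d(t_j-2,F)+d(t_j,F)$. If $[t_j-2,t_j]$ contains a facility, then $S_j\leq2$. If not, the largest value of $d(\cdot,F)$ on this interval is $S_j/2+1$, and this is at most $m+1/q$. Either way $S_j\leq2+4/q$.

Suppose in addition that $m\leq2-\epsilon/2$. The agent at $0$ is then served from inside $[-2,2]$, so a facility lies within $1/q$ of a grid point. Hence $S_j\leq2-\epsilon/2+1/q$ for some $j$. Since $|S_i-S_j|\leq4|i-j|/q$, we have $S_i\leq2-\epsilon/4+1/q$ whenever $|i-j|\leq\epsilon q/16$. This covers at least a fraction $\epsilon/32$ of the indices. Averaging (\ref{all}) over $j$ therefore yields
\[
2-\frac4q\leq2+\frac4q-\frac{\epsilon^2}{128}\Pr[m\leq2-\epsilon/2].
\]
The probability is at most $1024/(\epsilon^2q)\leq\epsilon/4$. So the expectation of $m$ is at least $(2-\epsilon/2)(1-\epsilon/4)\geq2-\epsilon$. Some profile in the experiment attains this, and its optimum is at most $1$.
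\end{proof}

\section{Conclusions}

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}\hline
 & previous ratio & new ratio\\ \hline
$2$ facilities, line or interval & $5/3$ \cite{pt} & $\mathbf{33/20}$\\
$k\geq3$ facilities, line & $2$ \cite{ft} & $\boldsymbol{2-1/(40k^2)}$\\
$k\geq3$ facilities, interval & $2$ \cite{ft} & $\boldsymbol{2-1/(40k^3)}$\\ \hline
\end{tabular}
\caption{Approximation ratios for maximum distance achieved by randomized strategy proof mechanisms. Entries in {\bf bold} are new.}
\end{table}

We have shown that \RE\ is not optimal for two facilities, and that \EC\ is not optimal for any number of facilities. Table~1 collects the new bounds. As our mechanisms need no predictions, these bounds also improve the robustness available to mechanisms that use them. Among mechanisms whose outcomes are always within $2+1/(4k^2)$ times the optimum, Theorems~\ref{main} and~\ref{lower} show that the best ratio is below $2$ for every $k\geq2$ and tends to $2$ as $k$ grows.

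We have not determined the optimal ratio for any $k\geq2$. Nor have we settled whether some ratio below $2$ is achievable for all $k$ at once. By Theorem~\ref{lower}, any mechanisms that achieve this must, for large $k$, sometimes exceed twice the optimum by a fixed factor.

\end{document}
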